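# NECESSARY AND SUFFICIENT CONDITION FOR ISOMORPHISM OF SAMPLE SUMS WITH AN $X^2\log X$ MOMENT

Claude

*Autonomous unpublished manuscript*

Take two iid sequences of nonconstant random vectors in $\mathbb R^d$, each with $E|X|^2\log^+|X|<\infty$. One can be turned into the other by an invertible, shift commuting map that alters the partial sums only by the increments of a stationary sequence if and only if the two have the same entropy, mean, covariance matrix, and supporting coset. In this sense, every real population that has this moment and is not purely atomic is a recoded Normal population.

**1. Introduction and Results.** We determine when one random sample can be rewritten as another, without loss of information and with a change of only $O_P(1/n)$ in the sample mean. Let $\mathcal A$ and $\mathcal A'$ be Polish spaces, and let $f$ and $f'$ be Borel maps from them into $\mathbb R^d$. Suppose that

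$$\xi=\{\xi_j:j\in\mathbb Z\}\text{ is iid with law }p\text{ on }\mathcal A,\quad X_j=f(\xi_j)\text{ has mean }\mu\text{ and covariance }\Sigma\ne0, \tag{1}$$

$$\xi'=\{\xi'_j:j\in\mathbb Z\}\text{ is iid with law }p'\text{ on }\mathcal A',\quad X'_j=f'(\xi'_j)\text{ has mean }\mu'\text{ and covariance }\Sigma'\ne0, \tag{2}$$

$$E|X_1|^2\log^+|X_1|<\infty\quad\text{and}\quad E|X'_1|^2\log^+|X'_1|<\infty. \tag{3}$$

The basic case is $\xi_j=X_j$ and $\xi'_j=X'_j$. Write $S_n=X_1+\dots+X_n$, and define $S'_n$ likewise.

Majumdar and Majumdar (2017a) study two real samples whose pairs $(X_j,X'_j)$ are independent. They prove that the standardized sample means are jointly asymptotically standard Normal exactly when the Cesàro means of the cross sample correlations tend to 0. In a companion paper (2017b, Remark 6) they note how little can be said when no dependence structure is specified. We consider the strongest form of cross sample dependence, in which each sample determines the other, and ask how much of the sample mean can survive the passage between them.

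Let $T$ be the left shift. A *recoding* is a measurable map $\phi$ that commutes with $T$ and carries $p^{\mathbb Z}$ to $p'^{\mathbb Z}$. It is *invertible* if it has a measurable inverse modulo null sets. It *preserves sums* if there is a measurable $u:\mathcal A^{\mathbb Z}\to\mathbb R^d$ such that, with $\xi'=\phi(\xi)$ and $U_n=u(T^n\xi)$,

$$S_n-S'_n=U_n-U_0\quad\text{almost surely, for all }n\ge1. \tag{4}$$

Since $\{U_n\}$ is stationary, (4) makes the two sample means differ by $O_P(1/n)$.

Two more features of a population enter the answer. Its *entropy* $H$ is $-\sum_a p(a)\log p(a)$ if $p$ is purely atomic, and $\infty$ otherwise. Its *supporting coset* $C$ is the smallest coset of a closed subgroup of $\mathbb R^d$ that contains $X_1$ almost surely. For $d=1$, $C$ is either $\mathbb R$ or an arithmetic progression. Define $H'$ and $C'$ in the same way.

**Theorem 1** Assume (1), (2), and (3). An invertible recoding that preserves sums exists if and only if $H=H'$ and

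$$\mu=\mu',\qquad\Sigma=\Sigma',\qquad C=C'. \tag{5}$$

If (5) holds and $H\ge H'$, a recoding that preserves sums, not necessarily invertible, exists. In both cases $u$ can be taken with values in the group $C-C$.

Thus skewness and all higher cumulants can be removed by an invertible recoding, at the cost of a stationary boundary term.

**Remark 1** The strong approximations of Strassen (1964) and Komlós, Major, and Tusnády (1975) couple $S_n$ with Normal sums on an enlarged probability space and bound the error almost surely. An almost sure error $o(\log n)$ is impossible for non-Normal data [Bártfai (1966)]. This does not conflict with (4), where the error is stationary and may be unbounded. Rudolph (1988) uses stationary couplings of partial sums with Brownian motion in which the error grows as a power of $n$. //

**Remark 2** Without (4), the existence of a recoding is the theorem of Sinai (1964), and that of an invertible one is the theorem of Ornstein (1970a, b). With (4), Theorem 1 classifies random walks satisfying (3) as group extensions of their step sequences. The closest results we know are those of Rudolph (1978), who classifies extensions of Bernoulli shifts by compact groups, and Aaronson and Keane (1994). The latter show that aperiodic recurrent walks on $\mathbb Z$ with seven moments are isomorphic as infinite measure preserving transformations. Their isomorphism need not respect the position of the walk, and neither variance nor step entropy is an invariant of it. //

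The first consequence is a form of asymptotic Normality in which the Normal sample is a function of the data.

**Proposition 1** Assume (1), (2), and (3), with $\xi_j=X_j$ and $\xi'_j=X'_j$, and suppose that neither law is purely atomic.

(a) Suppose $C=\mathbb R^d$, which is automatic if $d=1$. Then $\{X_j\}$ has an invertible recoding into iid Normal vectors $\{Z_j\}$, with mean $\mu$ and covariance $\Sigma$, such that

$$\sqrt n(\bar X_n-\mu)=\sqrt n(\bar Z_n-\mu)+(U_n-U_0)/\sqrt n,\qquad\{U_n\}\text{ stationary}.$$

(b) Let $d=1$ and $\rho\in[-1,1]$. There are an invertible recoding of $\{X_j\}$ into $\{X'_j\}$ and iid bivariate Normal pairs $(Z_j,Z'_j)$, with standard coordinates and correlation $\rho$, with the following property. The standardized means of $X_1,\dots,X_{n_1}$ and $X'_1,\dots,X'_{n_2}$ are

$$\sqrt{n_1}\,\bar Z_{n_1}+O_P(n_1^{-1/2})\quad\text{and}\quad\sqrt{n_2}\,\bar Z'_{n_2}+O_P(n_2^{-1/2}).$$

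**Remark 3** For iid pairs, the criterion of Majumdar and Majumdar (2017a) reduces to zero correlation. Under the hypotheses of (a) with $d=2$, zero correlation therefore gives much more than a joint limit: the data can be invertibly recoded into two independent Normal samples with sums preserved. By (b) with $\rho=0$, the bivariate standard Normal double limit can also occur when each sample determines the other. //

The second consequence concerns random walks in random scenery.

**Proposition 2** Assume (1), (2), (3), (5), and $H=H'$. Let $\mathbb G$ be $\mathbb Z^d$ or $\mathbb R^d$, let $f$ and $f'$ take values in $\mathbb G$, and let $\{R^s:s\in\mathbb G\}$ be any measurable, measure preserving action on a standard probability space. Then the transformations

$$(\xi,z)\mapsto(T\xi,R^{X_1}z)\quad\text{and}\quad(\xi',z)\mapsto(T\xi',R^{X'_1}z)$$

are isomorphic.

**Remark 4** Such transformations include the non-Bernoulli example of Kalikow (1982), and Austin (2014) distinguishes among them by the entropy of the scenery. Proposition 2 goes in the opposite direction: under (3), their isomorphism class depends on the step law only through $(H,\mu,\Sigma,C)$.

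Theorem 1 also applies to nonuniform laws on finite alphabets with $f=-\log p$ and $f'=-\log p'$. It shows that entropy, the information variance of Fellgett and Parry (1975), and the supporting coset are complete invariants for isomorphisms that make the information functions cohomologous. //

Section 2 contains the proofs. Facts about couplings and two Normal approximations are collected in Appendices A.1 and A.2.

**2. Proofs.** We write $\mathcal L$ for law and $\|\cdot\|$ for total variation distance.

<u>Proof of necessity in Theorem 1</u> Entropy is invariant under invertible recodings, by the theorem of Kolmogorov and Sinai. By (4), $S_n-S'_n$ is tight. The law of large numbers gives $\mu=\mu'$, and the central limit theorem then gives $\Sigma=\Sigma'$.

Suppose that $e^{i\langle t,X'_1\rangle}$ equals a constant $c$ almost surely. Put $w=e^{i\langle t,u\rangle}$ and $\zeta_j=\bar c\,e^{i\langle t,X_j\rangle}$. By (4),

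$$E\big[\overline{w(T^n\xi)}\,w(\xi)\,\zeta_1\cdots\zeta_n\big]=1.$$

Replace $w$ by a function of $\xi_{-k},\dots,\xi_k$ that is bounded by 1 and within $1/4$ of $w$ in $L^1$. Independence gives $|E\zeta_1|^{n-2k-1}\ge1/2$ for all large $n$, so $\zeta_1$ is constant. Then $w\circ T=\zeta_1w$, and since the shift is mixing, $\zeta_1=1$.

Hence every character that is almost surely constant on $X'_1$ has the same constant value on $X_1$. The converse follows by using $\phi^{-1}$. These characters and their values determine the supporting coset, so $C=C'$. □

<u>Proof of sufficiency in Theorem 1</u> Assume (5). Replacing $\xi_j$ by $(\xi_j,f(\xi_j))$, and similarly $\xi'_j$, makes $f$ and $f'$ continuous. Subtract $\mu$ and restrict to the range of $\Sigma$. In suitable linear coordinates we then have

$$\mu=0,\qquad\Sigma\text{ invertible},\qquad\mathbb H:=C-C=\mathbb R^{d_0}\times\mathbb Z^{d-d_0}.$$

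Let $F$ and $F'$ be the laws of $X_1$ and $X'_1$, and let $\mathcal N_v$ be the centered Normal law with covariance $v\Sigma$.

We use the category method of Burton and Rothstein [see Burton, Keane, and Serafin (2000)], with the boundary term added as a coordinate. Let $\mathcal J$ be the set of shift invariant laws of $(\xi,\xi',U)$ on $(\mathcal A\times\mathcal A'\times\mathbb H)^{\mathbb Z}$ under which $\xi\sim p^{\mathbb Z}$, $\xi'\sim p'^{\mathbb Z}$, and

$$X_j-X'_j=U_j-U_{j-1}\quad\text{for all }j.$$

These conditions are weakly closed, so $\mathcal J$ is a Polish space.

Elements of $\mathcal J$ are obtained by averaging. Suppose the two samples are coupled for $j\ge1$ so that $U_t=S_t-S'_t$ is tight. Then $U_t\in\mathbb H$, because $C=C'$. The Cesàro averages of the laws of the shifted triple, padded arbitrarily on the left, are tight. Every limit point lies in $\mathcal J$, and we call it an *average* of the coupling.

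**Lemma 1** The space $\mathcal J$ is nonempty. Suppose $H\ge H'$, let $g$ be a bounded Lipschitz function on $\mathcal A'\times\mathbb H$, and let $\delta>0$. Then the set of $\lambda\in\mathcal J$ such that

$$E_\lambda|g(\xi'_0,U_0)-\psi(\xi)|<\delta\quad\text{for some bounded measurable }\psi \tag{6}$$

is open and dense.

Let $g$ range over a countable family that separates points, and let $\delta$ range over $1,1/2,\dots$. By Baire's theorem, for a residual set of $\lambda$ the pair $(\xi'_0,U_0)$ is almost surely a measurable function of $\xi$. By stationarity, such a $\lambda$ defines a recoding that satisfies (4).

If $H=H'$, interchange the samples and replace $U$ by $-U$. For a second residual set of $\lambda$, $\xi$ is a function of $\xi'$. Any $\lambda$ in both sets defines an invertible recoding. □

Three lemmas go into Lemma 1; their proofs close this section. The first combines Lindeberg's replacement method with maximal coupling.

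**Lemma 2** Let $\{A_j:j\ge1\}$ and $\{B_j:j\ge1\}$ each be a sequence of independent random elements of Polish spaces. Suppose $B_j=(G_j,B_j^\circ)$, where $G_j\sim\mathcal N_v$ is independent of $B_j^\circ$. Let $a_j$ be a function of $A_j$, and let $b_j$ be $G_j$ plus a function of $B_j^\circ$. Suppose these vectors have bounded first moments. Let $Q\ni0$ be a bounded Borel set, and assume that for every $j$

$$\|\mathcal L(a_j)*\mathcal N_{mv}-\mathcal L(b_j)*\mathcal N_{mv}\|\le\tau_m\quad(m\ge1),\qquad\sum_m\tau_m<\infty, \tag{7}$$

$$\pi_j(a_j-b_j\notin Q)\le\alpha\quad\text{for some coupling }\pi_j\text{ of }A_j\text{ and }B_j. \tag{8}$$

Put $\gamma=\alpha+\sup_{e\in Q}\|\delta_e*\mathcal N_v-\mathcal N_v\|+\sum_m\tau_m$. Then the two sequences have a coupling under which $D_k=\sum_{j\le k}(a_j-b_j)$ is tight and

$$P(D_k\notin Q)\le\gamma\quad\text{for every }k.$$

The tightness bound depends only on $\{\tau_m\}$, $\mathcal N_v$, and the moment bound. If $Q=\{0\}$, then also $\|\mathcal L(A_k,B_k)-\pi_k\|\le2\gamma$ for every $k$.

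The next lemma makes one block nearly a function of the other. Let $\chi$ be a bounded Lipschitz, vector valued function of finitely many coordinates of $(\xi,\xi',U)$. For words $x\in\mathcal A^M$ and $x'\in\mathcal A'^M$ and a point $u\in\mathbb H$, put

$$u_l=u+\sum_{j\le l}\big(f(x_j)-f'(x'_j)\big).$$

Let $\bar\chi(x,x',u)$ be $1/M$ times the sum of $\chi$ over those shifts of $\{(x_l,x'_l,u_l):1\le l\le M\}$ on which it is defined.

**Lemma 3** Suppose $H\ge H'$. Fix $\lambda\in\mathcal J$, $\chi$, $g$, and $\epsilon>0$. For each $M$ there are a random triple $(x,x',u)$, with $x\sim p^M$, $x'\sim p'^M$, and $u\in\mathbb H$, and measurable functions $\psi_1,\dots,\psi_M$ bounded by $\sup|g|$, such that as $M\to\infty$

$$|u|+|u_M|=o_P(\sqrt M), \tag{9}$$

$$E\bar\chi(x,x',u)\to E_\lambda\chi, \tag{10}$$

$$\frac1M\sum_{l=1}^M E|g(x'_l,u_l)-\psi_l(x)|\le\epsilon+o(1). \tag{11}$$

The blocks must be placed at times that can be read from $\xi$ but carry no information about the block sums. We obtain such times from the device of von Neumann (1951) for producing a fair coin.

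Order $\mathbb R^d$ lexicographically. Let $N$ be large and $r=\lfloor\sqrt N\rfloor$. For $s\in\mathbb Z$, find the first unequal pair among

$$(X_{s+1},X_{s+2}),\ (X_{s+3},X_{s+4}),\ \dots,\ (X_{s+2r-1},X_{s+2r}).$$

Set $\beta_s=1$ if that pair increases and $\beta_s=0$ if it decreases. If there is no unequal pair, let $\beta_s$ be an auxiliary fair coin attached to $s$. Define

$$\theta(s)=s+N+\beta_s,\qquad t_0=0,\qquad t_i=\theta(t_{i-1}).$$

We call $\{t_i\}$ the *grid* and $(t_{i-1},t_i]$ a *cycle*. For $t\ge1$, let $\ell(t)\in\{1,\dots,N+1\}$ be the position of $t$ in its cycle.

**Lemma 4** (a) Given the grid, the sums of $X_t$ over the first $2r$ places of the cycles, and the letters $\xi_t$ at all other places, are independent. Their laws are $F^{*2r}$ and $p$, respectively.

(b) For each $N$ there is a measurable function $\hat\ell$ of finitely many coordinates of $\xi$ such that

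$$\lim_{N\to\infty}\ \limsup_{L\to\infty}\ \frac1L\sum_{t=1}^L P\big(\hat\ell(T^t\xi)\ne\ell(t)\big)=0.$$

<u>Proof of Lemma 1</u> Apply Lemma 2 with $v=1$, $a_j=X_j$, $b_j=G_j$, $Q=\{0\}$, and $\alpha=1$. Condition (7) holds by Lemma A.3. Do the same for $X'_j$, glue the two couplings by Lemma A.1, and average. This shows that $\mathcal J$ is nonempty.

The law of $\xi$ is the same throughout $\mathcal J$, so $\psi$ in (6) can be taken continuous. This proves openness.

For density, fix $\lambda$, $\chi$, and $0<\epsilon<1/4$. Let $K$ denote constants depending only on $d$, $g$, and $\chi$. It suffices to find $\lambda^*\in\mathcal J$ and $\psi$ with

$$|E_{\lambda^*}\chi-E_\lambda\chi|\le K\epsilon,\qquad E_{\lambda^*}|g(\xi'_0,U_0)-\psi(\xi)|\le K\epsilon. \tag{12}$$

Put $n=\lfloor\epsilon N\rfloor$ and $M=N-2n$, with $N$ so large that $2r\le n$. Below, $o(1)$ refers to $N\to\infty$ and is uniform over grids and cycles. Divide each cycle into a first *link* of length $n$, a *core* of length $M$, and a second link of length $n$ or $n+1$.

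We take $\xi'$ independent of the grid, and we condition on the grid. By Lemma 4(a), in either sample the cores and the link sums are independent and have the laws they would have for a fixed grid. For each sample, form an *auxiliary sequence* by keeping the cores and replacing every link sum of length $l$ by an independent $\mathcal N_l$ vector.

*Step 1: each sample and its auxiliary sequence.* Let

$$Q=(-\epsilon/2,\epsilon/2)^{d_0}\times(-1/2,1/2)^{d-d_0}. \tag{13}$$

Apply Lemma 2, with $v=n$, to the successive link sums and their Normal replacements. Lemma A.3 gives $\sum_m\tau_m=o(1)$, and Lemma A.4 gives $\alpha=o(1)$. Since $Q$ is fixed, $\gamma=o(1)$.

Thus each sample is coupled to its auxiliary sequence with identical cores. The cumulative difference at the ends of links is tight, and it lies in $Q$ with probability $1-o(1)$.

*Step 2: the two auxiliary sequences.* We first couple a single pair of cycles $(G,x,\tilde G)$ and $(G',x',\tilde G')$. Draw $(x,x',u)$ from Lemma 3. Given this triple, couple the Normal pairs maximally, subject to their prescribed laws, so as to achieve

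$$G'=G-u,\qquad\tilde G'=\tilde G+u_M. \tag{14}$$

Each Normal pair is then independent of the triple. By (9), relation (14) holds with probability $1-o(1)$. When it holds, the two cycles have equal total sums.

Now apply Lemma 2 to whole cycles, with $Q=\{0\}$ and $v=n$, using the first link as the Normal component. The two total sums have laws $F^{*M}$ and $F'^{*M}$ convolved with the same Normal law. Since $M/n$ is bounded, Lemma A.3 again gives $\gamma=o(1)$.

Consequently, the auxiliary sums agree at the start of any given cycle with probability $1-o(1)$. Moreover, the triple $(x,x',G-G')$ of that cycle is within $o(1)$ in total variation of the triple of Lemma 3.

*Step 3: the two samples.* Glue the three couplings. Then fill in the letters of the links from their conditional laws given the grid and the link sums. The kernels used depend on the grid only through link lengths, so we may integrate over the grid. The result couples $\xi$, together with its grid, to $\xi'$.

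The difference $U_t=S_t-S'_t$ is tight at grid points, uniformly in the grid. It is therefore tight over all $t$, because cycles have length at most $N+1$.

With probability $1-o(1)$, the value of $U_t$ at the start of a given core differs from $u=G-G'$ by an element of $\mathbb H\cap(Q-Q)$. The last $d-d_0$ coordinates of such an element vanish, so its norm is at most $\sqrt d\,\epsilon$. The difference between $U_t$ and the corresponding $u_l$ stays constant throughout the core.

Let $\lambda^*$ be an average of this coupling. Links occupy a fraction $2\epsilon+o(1)$ of the time and $\chi$ is Lipschitz. Hence (10) gives the first inequality in (12) for large $N$.

To define $\psi$, use $\hat\ell$ to estimate the position of the origin in its cycle. If the estimate is place $l$ of a core, apply $\psi_l$ to the letters of the estimated core. Otherwise put $\psi=0$. By (11) and Lemma 4(b),

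$$\limsup_{L\to\infty}\frac1L\sum_{t=1}^LE|g(\xi'_t,U_t)-\psi(T^t\xi)|\le K\epsilon+o(1).$$

The function $\psi$ involves finitely many letters of $\xi$, whose law is fixed, so it can be approximated in $L^1$ by continuous functions. The bound therefore passes to $\lambda^*$, which proves (12). □

<u>Proof of Proposition 1</u> In (a), both the given law and the Normal law have infinite entropy and supporting coset $\mathbb R^d$, so Theorem 1 applies.

For (b), let $\{(Z_j,W_j)\}$ be iid pairs of independent standard Normal variables, and put $Z'_j=\rho Z_j+\sqrt{1-\rho^2}\,W_j$. By Theorem 1, this sequence of pairs has an invertible recoding into the standardized first sample that preserves the sums of $Z_j$. It also has one into the standardized second sample that preserves the sums of $Z'_j$. Compose the inverse of the first with the second. □

<u>Proof of Proposition 2</u> The function $u$ takes values in $C-C\subset\mathbb G$. The map $(\xi,z)\mapsto(\phi(\xi),R^{-u(\xi)}z)$ is invertible and preserves measure. It intertwines the two transformations because $X_1-U_1=X'_1-U_0$. □

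<u>Proof of Lemma 2</u> Consider the hybrid sequences

$$\mathcal H^j=(A_1,\dots,A_j,B_{j+1},B_{j+2},\dots),\qquad j\ge0.$$

To couple $\mathcal H^j$ with $\mathcal H^{j-1}$, use the same $A_1,\dots,A_{j-1}$ and $B^\circ_{j+1},B^\circ_{j+2},\dots$ in both. It remains to couple $(A_j,G_{j+1},G_{j+2},\dots)$ with $(B_j,G'_{j+1},G'_{j+2},\dots)$. Put

$$\Delta^j_m=a_j-b_j+\sum_{l=1}^m(G_{j+l}-G'_{j+l}),\qquad m\ge0.$$

Draw $(A_j,B_j)$ from $\pi_j$. Given this pair, couple $G_{j+1}$ and $G'_{j+1}$ maximally so as to make $\Delta^j_1=0$. Retain only the part of this coupling on which $\Delta^j_0\in Q$ and $\Delta^j_1=0$, and on it take all later Normal vectors equal. The discarded mass is at most $\gamma-\sum_m\tau_m$.

Under each of the two residual marginal measures, the partial sums from $m=1$ onward form a random walk with steps $\mathcal N_v$. Normalize these measures and couple them by Lemma A.2. For $m\ge1$, the retained part contributes equally to the two laws in (7), and so cancels from their difference. The combined coupling therefore satisfies

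$$P(\Delta^j_l\ne0\text{ for some }l\ge m)\le\tau_m,\qquad m\ge1. \tag{15}$$

Glue these couplings for $j=1,2,\dots$. The $k$th entry of $\mathcal H^j$ is constant for $j\ge k$, and these final entries have the law of $\{A_k\}$. Take $\{B_k\}=\mathcal H^0$. Telescoping gives

$$D_k=\sum_{j=1}^k\Delta^j_{k-j}.$$

By (15), $D_k=\Delta^k_0$ outside an event of probability at most $\sum_m\tau_m$. Hence $P(D_k\notin Q)\le\gamma$. With $\tau_0=1$, we also have

$$\sup_kE\min(|D_k|/L,1)\le\sum_{m\ge0}\min\Big(\tau_m,\ \sup_jE|\Delta^j_m|/L\Big).$$

The right side tends to 0 as $L\to\infty$ by dominated convergence, which proves tightness.

Finally, let $Q=\{0\}$. The $k$th entries of $\mathcal H^k$ and $\mathcal H^{k-1}$ have a joint law within $\alpha$ of $\pi_k$. The $k$th entries of $\mathcal H^{k-1}$ and $\mathcal H^0$ agree unless $\Delta^j_l\ne0$ for some $j<k$ and $l\ge k-j-1$. That event has probability at most $\alpha+\sum_m\tau_m$. □

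<u>Proof of Lemma 3</u> We choose $m<M$ with $M-m=o(M)$ and write $x=(y,w)$, where $y$ has length $m$. It suffices to construct $u$ and a word $y'$ of length $m$ such that $\|\mathcal L(y')-p'^m\|\to0$ and (9), (10), and (11) hold on the first $m$ places.

Indeed, we can then alter $y'$ with probability $o(1)$ to give it exactly the law $p'^m$, append $M-m$ independent letters, and put $\psi_l=0$ for $l>m$. The three properties persist, since $u_M-u_m=O_P(\sqrt{M-m})$.

*Case $H<\infty$.* Both laws are atomic, and $H>0$. We use the random coding argument of Wyner (1975) and Han and Verdú (1993). By the law of large numbers there is a sequence $\delta_M\to0$, with $\delta_M\ge1/M$, such that the sets

$$\mathcal T=\{x:p^M(x)\le e^{-MH+\delta_MM}\},\qquad\mathcal T'=\{y':p'^m(y')\ge e^{-mH'-\delta_MM}\}$$

have probability tending to 1, uniformly for $M/2\le m\le M$. Take $M-m=\lceil\sqrt{\delta_M}M\rceil$.

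Independently for each word $x=(y,w)$, draw $(y'(x),u(x))$ from the $\lambda$-conditional law of $((\xi'_1,\dots,\xi'_m),U_0)$ given $(\xi_1,\dots,\xi_m)=y$. Call the outcome a code. For a fixed code, $y'$ and $u_1,\dots,u_m$ are functions of $x$, which gives (11).

Averaged over codes, $(y,y',u)$ has its $\lambda$-law. Hence the probability that $|u|+|u_m|>M^{1/4}$ tends to 0 in mean over codes. The expectation in (10) has the required limit in mean over codes, and its variance is $O(\sum_xp^M(x)^2)=o(1)$.

It remains to control the law of $y'$. Put

$$\nu(y')=\sum_{x\in\mathcal T}p^M(x)\,1\{y'(x)=y'\}.$$

Over codes, $E\nu\le p'^m$, and $E\nu$ has total mass $1-o(1)$. For $y'\in\mathcal T'$, since $H'\le H$,

$$\operatorname{Var}\nu(y')\le e^{-MH+\delta_MM}p'^m(y')\le e^{-(M-m)H+2\delta_MM}\,p'^m(y')^2.$$

The exponential factor on the right tends to 0. Summing standard deviations over $\mathcal T'$ shows that $\|\mathcal L(y')-p'^m\|\to0$ in mean over codes. Some sequence of codes therefore has all the required properties.

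*Case $H=\infty$.* Under $\lambda$, let $z$ be the list of values $g(\xi'_l,U_l)$, $l\le m$, rounded toward zero to multiples of $\epsilon$. It takes at most $e^{cM}$ values, for a constant $c>0$.

The space $\mathcal A$ has finite partitions of arbitrarily large entropy. By the law of large numbers and a diagonal choice, we can take $M-m=o(M)$ and a finite partition of $\mathcal A^{M-m}$ with the following property: with probability tending to 1, the cell containing $w$ has mass at most $e^{-2cM}$.

Lay the cells out as consecutive subintervals of $[0,1]$. Let $z(y,w)$ be the conditional quantile function of $z$ given $y$, evaluated at the midpoint of the cell of $w$. At most $2e^{cM}$ cells touch a jump of this function. So the law of $(y,z(y,w))$ is within $2e^{-cM}+o(1)$ of its $\lambda$-law.

Draw $(y',u)$ from its $\lambda$-conditional law given $(y,z)$. Then $(y,z,y',u)$ is within $o(1)$ of its $\lambda$-law in total variation. All the required properties follow, with $\psi_l(x)$ the $l$th entry of $z(y,w)$. □

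<u>Proof of Lemma 4</u> The letters after a grid point, and the coins from that point on, are independent of the earlier cycles. Swapping the two letters of the deciding pair, or flipping the auxiliary coin, reverses $\beta_s$. It preserves the measure, the sum over the $2r$ places, and all later letters. This proves (a).

For (b), let $k=N^3$ and $\Gamma=\theta^k(\mathbb Z)$. The map $\theta$ is nondecreasing, because $\beta_s\in\{0,1\}$, and it has bounded displacement. Counting the distinct images of a long interval and using stationarity gives

$$P(0\in\Gamma)=P(V_k\ne0),\qquad V_i=\theta^i(1)-\theta^i(0).$$

Stop $V_i$ when it reaches $0$ or $N-2r+1$. Until then, the letters and coins read at step $i$ lie to the left of those read at step $i+1$. Each bit is fair, so the stopped process is a martingale that starts at 1 and has steps in $\{-1,0,1\}$.

Before stopping, its conditional variance is at least a constant $c>0$ that does not depend on $N$. Indeed, for $s<s'$ the event

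$$\{X_{s+1}<X_{s+2},\ X_{s'+1}>X_{s'+2}\}$$

forces $\beta_s\ne\beta_{s'}$, and its probability is bounded below, including when $s'=s+1$.

By optional stopping, the upper boundary is reached with probability $1/(N-2r+1)$, and the expected stopping time is at most $N/c$. Since 0 is absorbing,

$$P(0\in\Gamma)\le\frac1{N-2r+1}+\frac N{ck}=\frac{1+o(1)}N.$$

All grid points $t_i$ with $i\ge k$ belong to $\Gamma$, and they have lower density at least $1/(N+1)$. The other points of $\Gamma$ therefore have expected density $o(1/N)$. Estimate the last grid point before $t$ by the last point of $\Gamma$ in $[t-N-1,t)$, if there is one. Each spurious point spoils this estimate for at most $N+1$ values of $t$, so the expected error density is $o(1)$.

The estimate involves $O(N^4)$ of the bits $\beta_s$. The probability that any of them uses its auxiliary coin is $O(N^4P(X_1=X_2)^r)=o(1)$. Setting all the coins to 0 gives the required function $\hat\ell$ of $\xi$ alone. □

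**Remark 5** The logarithm in (3) is used only in Lemma A.3. Theorem 1 makes no assertion about populations with finite variance that violate (3). //

**Remark 6** The category argument gives no bound on the moments of $U_0$, nor on how much of $\xi$ must be read to find $\xi'_0$. We do not know whether the recoding can always be made finitary, as Keane and Smorodinsky (1979) made Ornstein's isomorphism for finite alphabets. //

**A.1. Couplings.** We use two standard results.

**Lemma A.1** Given a finite or infinite sequence of laws on Polish spaces, and a coupling of each law with the next, there is one joint law that realizes all these couplings.

<u>Proof of Lemma A.1</u> Disintegrate each coupling and apply the Ionescu Tulcea theorem. □

**Lemma A.2** Two Markov chains $\{Z_m\}$ and $\{Z'_m\}$ on a Polish space, with the same transition kernel, can be coupled so that for every $m$

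$$P(Z_l\ne Z'_l\text{ for some }l\ge m)=\|\mathcal L(Z_m)-\mathcal L(Z'_m)\|.$$

This is the maximal coupling theorem of Griffeath (1975) and Goldstein (1979); see Thorisson (2000, Chapters 4 and 6).

**A.2. Two Normal approximations.** The normalization of Section 2 is in force, and both lemmas apply equally to $F'$.

**Lemma A.3** The sequence $\tau(n)=\|F*\mathcal N_n-\mathcal N_{n+1}\|$ is summable. For positive integers $l$ and $v$,

$$\sum_{m\ge1}\|F^{*l}*\mathcal N_{mv}-\mathcal N_{l+mv}\|\le\frac{2l}v\sum_{n\ge v/2}\tau(n).$$

In particular, the left side tends to 0 when $v\to\infty$ with $l/v$ bounded.

<u>Proof of Lemma A.3</u> Use coordinates in which $\Sigma$ is the identity, and let $Z$ be a standard Normal vector. For $t\in\mathbb R^d$,

$$E\Big|e^{\langle t,Z\rangle-|t|^2/2}-1-\langle t,Z\rangle-\tfrac12\big(\langle t,Z\rangle^2-|t|^2\big)\Big|\le c\min(|t|^3,|t|^2).$$

For $|t|\le1$ this follows from the Hermite expansion, and for $|t|>1$ from the triangle inequality.

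The density of $F*\mathcal N_n$ with respect to $\mathcal N_n$, at the point $\sqrt nZ$, is the average of the exponential over $t=X_1/\sqrt n$. The average of the polynomial depends only on the first two moments of $F$, which are those of $\mathcal N_1$. Hence $\tau(n)$ is at most the sum of the averaged bounds for $F$ and for $\mathcal N_1$. Summability follows from (3) and

$$\sum_{n\ge1}\min\big(|x|^3n^{-3/2},|x|^2n^{-1}\big)\le c'|x|^2(1+\log^+|x|).$$

Replacing one factor $F$ at a time bounds the $m$th term of the second assertion by $l\tau(mv)$. Since $\tau$ is nonincreasing, $\tau(mv)\le(2/v)\sum_{(m-1/2)v\le n\le mv}\tau(n)$. Now sum over $m$. □

The last lemma is a form of the local limit theorem of Gnedenko and Stone [Stone (1965)]. We include a proof that covers every supporting coset.

**Lemma A.4** With $Q$ as in (13), $S_n$ can be coupled with $G\sim\mathcal N_n$ so that $P(S_n-G\in Q)\to1$.

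<u>Proof of Lemma A.4</u> Let $V$ be uniform on $Q$ and independent of $S_n$. Since $Q=-Q$, it suffices to show that $\|\mathcal L(S_n+V)-\mathcal N_n\|\to0$. Let $W$ be a further independent vector whose characteristic function has compact support.

The modulus $|\hat F|$ equals 1 exactly on $\{0\}^{d_0}\times2\pi\mathbb Z^{d-d_0}$. Near each point $t_*$ of this set, it is at most $e^{-c|t-t_*|^2}$. The characteristic function of $V$ vanishes at every such $t_*\ne0$. Fourier inversion and dominated convergence therefore show that the density of $(S_n+V+W)/\sqrt n$ converges to that of $\mathcal N_1$.

By Scheffé's lemma, $\|\mathcal L(S_n+V+W)-\mathcal N_n\|\to0$. Scaling $W$ down makes $\|\mathcal L(V+W)-\mathcal L(V)\|$ arbitrarily small, which completes the proof. □

**References**

Aaronson, J. and Keane, M. (1994). Isomorphism of random walks. *Israel J. Math.* **87**, 37–63.

Austin, T. (2014). Scenery entropy as an invariant of RWRS processes. arXiv preprint.

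Bártfai, P. (1966). Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. *Studia Sci. Math. Hungar.* **1**, 161–168.

Burton, R., Keane, M. and Serafin, J. (2000). Residuality of dynamical morphisms. *Colloq. Math.* **84/85**, 307–317.

Fellgett, R. and Parry, W. (1975). Endomorphisms of a Lebesgue space II. *Bull. London Math. Soc.* **7**, 151–158.

Goldstein, S. (1979). Maximal coupling. *Z. Wahrsch. Verw. Gebiete* **46**, 193–204.

Griffeath, D. (1975). A maximal coupling for Markov chains. *Z. Wahrsch. Verw. Gebiete* **31**, 95–106.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39**, 752–772.

Kalikow, S. (1982). $T,T^{-1}$ transformation is not loosely Bernoulli. *Ann. of Math.* **115**, 393–409.

Keane, M. and Smorodinsky, M. (1979). Bernoulli schemes of the same entropy are finitarily isomorphic. *Ann. of Math.* **109**, 397–406.

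Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32**, 111–131.

Majumdar, R. and Majumdar, S. (2017a). Necessary and sufficient condition for asymptotic normality of standardized sample means. arXiv preprint.

Majumdar, R. and Majumdar, S. (2017b). On asymptotic standard normality of the two sample pivot. arXiv:1710.08051.

Ornstein, D. (1970a). Bernoulli shifts with the same entropy are isomorphic. *Adv. Math.* **4**, 337–352.

Ornstein, D. (1970b). Two Bernoulli shifts with infinite entropy are isomorphic. *Adv. Math.* **5**, 339–348.

Rudolph, D. (1978). Classifying the isometric extensions of a Bernoulli shift. *J. Analyse Math.* **34**, 36–60.

Rudolph, D. (1988). Asymptotically Brownian skew products give non-loosely Bernoulli K-automorphisms. *Invent. Math.* **91**, 105–128.

Sinai, Ya. G. (1964). On a weak isomorphism of transformations with invariant measure. *Mat. Sb.* **63**, 23–42.

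Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* **36**, 546–551.

Strassen, V. (1964). An invariance principle for the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete* **3**, 211–226.

Thorisson, H. (2000). *Coupling, Stationarity, and Regeneration*. Springer, New York.

von Neumann, J. (1951). Various techniques used in connection with random digits. *Nat. Bur. Standards Appl. Math. Ser.* **12**, 36–38.

Wyner, A. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21**, 163–179.
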